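\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf 1_N}
\newcommand{\diag}{\operatorname{diag}}

\title{A short proof of the resilience bound for quantized tracking control of heterogeneous multi-agent systems under DoS attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feng, Ran, Zhang, Xie and Xu gave a bound on the frequency and duration of Denial-of-Service (DoS) attacks under which heterogeneous linear followers track a leader through finite-level quantizers. We give a short, self-contained proof of their theorem, with the same DoS bound and the same admissible zooming factors and data rates. The hypotheses are those used in their proof. In particular, the graph is undirected, attacks block all links at once, the regulator equations are solvable, the observer gain is upper triangular, and the leader's encoder has the form used in their analysis. We compare each follower error with the quantizer scale of the preceding step. In a suitably weighted norm, one induction then excludes saturation for a sufficiently large finite quantizer range and bounds the errors. No analysis between successful transmissions and no theorem on switched systems is needed.
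\end{abstract}

\section{Introduction}

Agents that cooperate over a digital network exchange finitely many bits, and an attacker may keep those bits from arriving. A controller for such a network has to shrink its quantization range in order to converge. It also has to keep the range large enough to contain errors that grow during an attack.

De Persis and Tesi \cite{DT} described DoS attacks by their average frequency and duration. Stabilization of a single plant with quantized data under such attacks was studied in \cite{FCITD,WCI}. For multi-agent systems without attacks, consensus with a shrinking quantizer scale was obtained in \cite{LFXZ,YX}. Feng and Ishii \cite{FI} let the scale grow during attacks. Their zooming-out factor was tightened in \cite{FRIX} at the cost of a further restriction on the DoS frequency, and a scheme that holds the scale constant was studied in \cite{RFLX}.

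This paper concerns the main result of Feng, Ran, Zhang, Xie and Xu \cite[Theorem~1]{FRZXX}. In their scheme the leader and the followers use different quantizers, and the zooming-out factor may be any number above the spectral radius of the leader's matrix. The resulting DoS bound exhibits a \emph{ceiling} set by the leader's data rate and a \emph{bottleneck} set by the communication among the followers.

The proof in \cite{FRZXX}, the only one we know, divides the errors at step $k$ by the scale $\theta_k$. This gives four modes, one for each status of two consecutive transmissions, and one of the modes is unstable. That proof therefore passes to the subsequence of successful transmissions, decomposes the dynamics along the eigenvectors of the graph, and invokes the stability of triangular switched systems. It then treats the steps inside each attack separately.

We divide by $\theta_{k-1}$ instead, and we follow the input of the quantizer in place of its error. One transmission then determines both the matrix acting on the errors and the factor acting on the scale. Only two modes remain, and a single weighted norm serves both. A blocked step preserves the required bounds automatically, and a successful step takes two inequalities. The constants in the bounds are given by explicit formulas.

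The other ingredients are known, and we prove them where they are used. The norm comes from the classical diagonal scaling of a triangular matrix \cite[Lemma~5.6.10]{HJ}; see \cite{IS} for common Lyapunov functions of triangular switched systems. Excluding saturation by induction is standard \cite{LFXZ,FI}, and was done with an adapted seminorm in \cite{W}. The bound on the leader's estimation error and the count of lost packets follow \cite{FCITD,FRZXX}. The passage from observer errors to output errors is the usual one in cooperative output regulation \cite{SH,FRZXX}.

Sections 2 and 3 recall the model and the controller of \cite{FRZXX}. Section 4 contains the whole proof. Section 5 gives two examples that explain the form of the hypotheses, and Section 6 concludes.

\medskip
\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|\cdot\|_\infty$ for the maximum norm, $\rho(\cdot)$ for the spectral radius, $\otimes$ for the Kronecker product and $\one$ for the vector of $N$ ones. Absolute values and inequalities of vectors and matrices are entrywise. The symbols $\circ$ and $\oslash$ denote entrywise product and quotient, with $0/0:=0$.

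\section{Framework}

\textbf{Communication graph:} There are $N$ followers on an undirected graph with weights $a_{ij}=a_{ji}\ge0$ and Laplacian $\mathcal L$. The weight $a_{i0}\ge 0$ is positive when follower $i$ hears the leader. Put $\mathcal D:=\diag(a_{10},\dots,a_{N0})$ and $L:=\mathcal L+\mathcal D$. The matrix $L$ is symmetric.

\medskip
\noindent\textbf{System description:} With sampling period $\Delta>0$, the followers and the leader obey
\begin{equation}\label{plant}
x_i(k+1)=A_ix_i(k)+B_iu_i(k),\qquad y_i(k)=C_ix_i(k),\qquad v(k+1)=Sv(k),
\end{equation}
where $y_i(k),v(k)\in\mathbb R^{n_v}$ and $\rho(S)\ge1$. Gains $K_i$ with $\rho(A_i+B_iK_i)<1$ are given. Transmissions are acknowledged without delay, so each encoder and its decoders hold the same estimates.

\medskip
\noindent\textbf{Quantizer for the followers:} For $\sigma>0$ and an integer $R_f\ge1$, the map $Q$ rounds each entry of a vector to a nearest point of $\{0,\pm2\sigma,\dots,\pm2R_f\sigma\}$. Thus
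\begin{equation}\label{Qf}
\|\chi-Q(\chi)\|_\infty\le\sigma\qquad\text{if }\|\chi\|_\infty\le(2R_f+1)\sigma .
\end{equation}
It \emph{saturates} when its input violates this condition.

\medskip
\noindent\textbf{Quantizer for the leader:} For an integer $R\ge0$, split $[-1,1]$ into $2^R$ equal cells and let $q_R$ send each point to the midpoint of its cell. Thus
\begin{equation}\label{Qv}
|\pi-q_R(\pi)|\le2^{-R}\qquad\text{if }|\pi|\le1 .
\end{equation}
It \emph{saturates} when $|\pi|>1$.

\subsection{Time-constrained DoS}

An attack blocks all links during the intervals $H_q:=\{h_q\}\cup[h_q,h_q+\tau_q)$, $q=0,1,\dots$, where $\Delta\le h_0<h_1<\cdots$ and $\tau_q\ge0$. Step $k$ is \emph{blocked} if $k\Delta\in\bigcup_qH_q$, and \emph{successful} otherwise. In particular, step $0$ is successful. Let $n(\tau,t)$ count the $h_q$ in $[\tau,t]$, and let $|\Xi(\tau,t)|$ be the measure of $[\tau,t]\cap\bigcup_qH_q$. The following assumptions are from \cite{DT}.

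\begin{assumption}[DoS frequency]\label{A1}
For some $\eta\ge0$ and $\tau_D>0$, one has $n(\tau,t)\le\eta+(t-\tau)/\tau_D$ whenever $t\ge\tau\ge\Delta$.
\end{assumption}

\begin{assumption}[DoS duration]\label{A2}
For some $\kappa\ge0$ and $T>1$, one has $|\Xi(\tau,t)|\le\kappa+(t-\tau)/T$ whenever $t\ge\tau\ge\Delta$.
\end{assumption}

\noindent\textbf{Control objectives:} Neither quantizer may saturate, and $y_i(k)-v(k)$ must tend to zero for every $i$.

\section{Controller design}

The controller works in the coordinates of \cite{TM}. Let $USU^{-1}=\diag(J_1,\dots,J_p)$ be a real Jordan form, and let $\zeta_r$ be the modulus of the eigenvalues of $J_r$. Each block has one of the forms
\[
J_r=\lambda_rI+\Sigma_r,\qquad J_r=I\otimes\zeta_r\Theta_r+\Sigma_r\otimes I_2,
\]
where $\Sigma_r$ has ones on the superdiagonal and zeros elsewhere, and $\Theta_r$ is a plane rotation. Let $E(k)$ be the orthogonal block diagonal matrix with blocks $I$ and $I\otimes\Theta_r^{-k}$ in the two cases. Multiplying out, $\bar v(k):=E(k)Uv(k)$ satisfies $\bar v(k+1)=\bar S\bar v(k)$, where $\bar S$ is block diagonal with blocks $\lambda_rI+\Sigma_r$ and $\zeta_rI+\Sigma_r\otimes\Theta_r^{-1}$, respectively.

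Form $\tilde S$ from $\bar S$ by replacing $\lambda_r$ with $\zeta_r$ and $\Theta_r^{-1}$ with the $2\times2$ matrix of ones. Both $\bar S$ and $\tilde S$ are upper triangular with spectral radius $\rho(S)$, and $|\bar S|\le\tilde S$. Each coordinate of block $r$ is encoded with $R_r$ bits. Let $Q_v$ apply $q_{R_r}$ to these coordinates, and put $H:=\diag(2^{-R_1}I,\dots,2^{-R_p}I)$ with the same block sizes.

\begin{assumption}\label{A3}
For each $i$ there are matrices $F_i,V_i$ with $F_iS=A_iF_i+B_iV_i$ and $C_iF_i=I$.
\end{assumption}

\begin{assumption}\label{A4}
The observer gain $\bar K\in\mathbb R^{n_v\times n_v}$ is upper triangular.
\end{assumption}

\noindent\textbf{Controller:} Follower $i$ has an observer state $\bar z_i$ and applies
\begin{equation}\label{u}
u_i(k)=K_ix_i(k)+(V_i-K_iF_i)z_i(k),\qquad z_i(k):=U^{-1}E(k)^{-1}\bar z_i(k).
\end{equation}
Let $\hat z_i$ and $\hat v$ be the decoded estimates of $\bar z_i$ and $\bar v$. Stack the $\bar z_i$ into $\bar z$ and the $\hat z_i$ into $\hat z$, and put
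\[
\bar S_N:=I_N\otimes\bar S,\qquad P:=L\otimes\bar K,\qquad G:=\bar S_N-P,\qquad w(k):=\bar z(k)-\bar S_N\hat z(k-1).
\]
At a successful step $k$ the updates are
\begin{subequations}\label{succ}
\begin{align}
\hat z(k)&=\bar S_N\hat z(k-1)+\theta_{k-1}Q\bigl(w(k)/\theta_{k-1}\bigr),\qquad \theta_k=\gamma_1\theta_{k-1},\label{zhat}\\
\hat v(k)&=\bar S\Bigl(\hat v(k-1)-\omega(k-1)\circ Q_v\bigl((\hat v(k-1)-\bar v(k-1))\oslash\omega(k-1)\bigr)\Bigr),\label{vhat}\\
\omega(k)&=\tilde SH\omega(k-1),\\
\bar z(k+1)&=\bar S_N\bar z(k)-P\bigl(\hat z(k)-\one\otimes\hat v(k)\bigr).\label{zbar}
\end{align}
\end{subequations}
At $k=0$ only \eqref{zbar} is applied. Its $i$-th correction term is the distributed expression $\bar K\sum_{j=1}^Na_{ij}(\hat z_j-\hat z_i)+\bar Ka_{i0}(\hat v-\hat z_i)$. At a blocked step $k$ the updates are
\begin{equation}\label{block}
\begin{gathered}
\hat z(k)=\bar S_N\hat z(k-1),\qquad \theta_k=\gamma_2\theta_{k-1},\qquad \hat v(k)=\bar S\hat v(k-1),\\
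\omega(k)=\tilde S\omega(k-1),\qquad \bar z(k+1)=\bar S_N\bar z(k).
\end{gathered}
\end{equation}
The inputs of $Q$ and $Q_v$ are required to be in range at every step $k\ge1$, blocked or not. For a known constant $C_{x_0}>0$, the initial values satisfy
\begin{equation}\label{init}
\hat z(0)=0,\quad \hat v(0)=0,\quad \|\bar z(0)\|_\infty\le C_{x_0},\quad \theta_0\ge C_{x_0}\gamma_1/\sigma,\quad \omega(0)>|\bar v(0)|.
\end{equation}
The zooming factors and the data rates satisfy
\begin{equation}\label{gam}
\max\Bigl\{\rho(G),\ \max_r\zeta_r2^{-R_r}\Bigr\}<\gamma_1<1,\qquad \gamma_2>\rho(S).
\end{equation}
This is the hypothesis of \cite[Theorem~1]{FRZXX}, whose two alternatives both amount to the condition on $\gamma_1$ in \eqref{gam}.

\begin{remark}\label{conv}
At four points we follow what is used in the proofs of \cite{FRZXX}.
(a) Assumption \ref{A4} is made in the appendix of that paper. Example \ref{ex1} shows that the theorem is false without it.
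(b) The update \eqref{vhat} is the one analyzed in the proof of Proposition 2 there. The displayed controller has an extra factor $\bar S$ in both the numerator and the denominator of the quotient. This changes nothing for invertible diagonal $\bar S$, but can cause saturation otherwise (Example \ref{ex2}).
(c) The same proof uses $|\bar S|\le\tilde S$, so a negative eigenvalue must enter $\tilde S$ through its modulus.
(d) The values $\bar z(0)$ and $\hat z(0)$ are not specified there. Our choice gives the initial bound on $\bar z-\hat z$ that its appendix needs, and Remark \ref{rinit} covers any other choice.
\end{remark}

\section{Stability analysis}

Throughout this section, Assumption \ref{A4}, \eqref{init} and \eqref{gam} hold. Define
\[
\delta:=\bar z-\one\otimes\bar v,\qquad e_z:=\bar z-\hat z,\qquad e_v:=\hat v-\bar v,\qquad e:=e_z+\one\otimes e_v .
\]
Since $\hat z-\one\otimes\hat v=\delta-e$, equations \eqref{zbar} and \eqref{block} give two cases:
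\begin{align}
k\text{ blocked:}\quad&\delta(k+1)=\bar S_N\delta(k), & w(k+1)&=\bar S_Nw(k);\label{B}\\
k\text{ successful:}\quad&\delta(k+1)=G\delta(k)+Pe(k), & w(k+1)&=\delta(k+1)-\bar S_N\bigl(\delta(k)-e_z(k)\bigr).\label{Su}
\end{align}
The last identity is the definition of $w(k+1)$, rewritten using $\bar v(k+1)=\bar S\bar v(k)$.

For $\mu\ge1$ let $\Lambda:=\diag(1,\mu,\dots,\mu^{n_v-1})$. Put $\|x\|_*:=\|\Lambda x\|$ on $\mathbb R^{n_v}$ and $\|x\|_*:=\|(I_N\otimes\Lambda)x\|$ on $\mathbb R^{Nn_v}$, and use the same symbol for the induced matrix norms. On both spaces,
\begin{equation}\label{equiv}
\|x\|_\infty\le\|x\|\le\|x\|_*\le\mu^{n_v-1}\sqrt{Nn_v}\,\|x\|_\infty .
\end{equation}

\begin{lemma}\label{norm}
For all sufficiently large $\mu$, one has $\|G\|_*,\|\tilde SH\|_*<\gamma_1$ and $\|\bar S_N\|_*,\|\tilde S\|_*<\gamma_2$.
\end{lemma}

\begin{proof}
The entries of $\Lambda M\Lambda^{-1}$ are $\mu^{i-j}M_{ij}$. If $M$ is upper triangular, this matrix therefore tends to the diagonal part $M^{\mathrm d}$ of $M$ as $\mu\to\infty$. Hence the conjugates of the four matrices by $\Lambda$ or $I_N\otimes\Lambda$ tend to
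\[
I_N\otimes\bar S^{\mathrm d}-L\otimes\bar K^{\mathrm d},\qquad \tilde S^{\mathrm d}H,\qquad I_N\otimes\bar S^{\mathrm d},\qquad \tilde S^{\mathrm d}.
\]
Each limit is symmetric, so its norm equals its spectral radius. As a limit of conjugates, it also has the characteristic polynomial of the original matrix. The four norms thus tend to $\rho(G)$, $\max_r\zeta_r2^{-R_r}$, $\rho(S)$ and $\rho(S)$, and \eqref{gam} applies.
\end{proof}

Fix such a $\mu$. The first proposition bounds the followers' errors, given a bound on the leader's estimation error. The second supplies that bound. Both hold for every pattern of blocked steps.

\begin{proposition}\label{P1}
Suppose that $\|e_v(k)\|_\infty\le E_v\theta_k$ for all $k\ge0$, and put
\begin{equation}\label{const}
\varepsilon:=\mu^{n_v-1}\sqrt{Nn_v}\,(\sigma+E_v),\qquad
b:=\Bigl(1+\frac{\|P\|_*}{\gamma_1-\|G\|_*}\Bigr)\varepsilon,\qquad
c:=\Bigl(1+\frac{2\gamma_2}{\gamma_1}\Bigr)b .
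\end{equation}
If $k\ge1$ and $Q$ has not saturated before step $k$, then
\begin{equation}\label{inv}
\|\delta(k)\|_*\le b\,\theta_{k-1},\qquad \|w(k)\|_*\le c\,\theta_{k-1}.
\end{equation}
In particular, $Q$ never saturates if $(2R_f+1)\sigma\ge c$.
\end{proposition}

\begin{proof}
Assume that \eqref{inv} holds at $k$ and that $Q$ does not saturate at $k$. We prove \eqref{inv} at $k+1$.

If $k$ is blocked, then \eqref{B} multiplies both vectors by a matrix of norm less than $\gamma_2$, while the scale is multiplied by $\gamma_2$. So \eqref{inv} persists.

If $k$ is successful, then \eqref{Qf} and \eqref{zhat} give $\|e_z(k)\|_\infty\le\sigma\theta_{k-1}$. By \eqref{equiv} and $\theta_k<\theta_{k-1}$, both $\|e_z(k)\|_*$ and $\|e(k)\|_*$ are at most $\varepsilon\theta_{k-1}$. Now \eqref{Su}, the choice of $b$ and $\varepsilon\le b$ give
\begin{align*}
\|\delta(k+1)\|_*&\le\bigl(\|G\|_*b+\|P\|_*\varepsilon\bigr)\theta_{k-1}\le\gamma_1b\,\theta_{k-1}=b\,\theta_k,\\
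\|w(k+1)\|_*&\le b\,\theta_k+\gamma_2(b+\varepsilon)\theta_{k-1}\le c\,\theta_k .
\end{align*}

The same two inequalities at $k=0$, with $\theta_{-1}:=\theta_0/\gamma_1$, start the induction. Indeed, \eqref{init} gives $\|e_z(0)\|_\infty\le\sigma\theta_{-1}$ and $\delta(0)=e(0)$, so that $\|\delta(0)\|_*\le\varepsilon\theta_{-1}\le b\theta_{-1}$.

Finally, \eqref{inv} gives $\|w(k)/\theta_{k-1}\|_\infty\le c$. If $(2R_f+1)\sigma\ge c$, there can be no first step at which $Q$ saturates.
\end{proof}

\begin{remark}\label{rinit}
For arbitrary $\bar z(0)$, $\hat z(0)$ and $\theta_0>0$, increase $\varepsilon$ until $\varepsilon\theta_{-1}$ bounds $\|e_z(0)\|_*$, $\|e(0)\|_*$ and $\|\delta(0)\|_*$. The rest of the proof is unchanged.
\end{remark}

\begin{proposition}\label{P2}
For all $k\ge0$, one has $|e_v(k)|\le\omega(k)$ and $\|e_v(k)\|_\infty\le E_v\theta_k$, where $E_v:=\|\omega(0)\|_*/\theta_0$. In particular, $Q_v$ never saturates.
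\end{proposition}

\begin{proof}
The first inequality holds at $k=0$ by \eqref{init}. Assume it at $k-1$. If $k$ is blocked, then $|e_v(k)|=|\bar Se_v(k-1)|\le\tilde S\omega(k-1)=\omega(k)$. If $k$ is successful, then \eqref{Qv} and \eqref{vhat} give $|e_v(k)|\le|\bar S|H\omega(k-1)\le\omega(k)$. By Lemma \ref{norm}, the ratio $\|\omega(k)\|_*/\theta_k$ does not increase at either kind of step. Hence $\|e_v(k)\|_\infty\le\|\omega(k)\|_*\le E_v\theta_k$.
\end{proof}

We can now prove the main result of \cite{FRZXX}.

\begin{theorem}\label{main}
Consider the closed loop \eqref{plant}, \eqref{u}--\eqref{block} under Assumptions \ref{A3} and \ref{A4}, with \eqref{init} and \eqref{gam}. Let $c$ be given by \eqref{const} with $E_v=\|\omega(0)\|_*/\theta_0$.
\begin{itemize}
\item[a)] For every DoS pattern, $Q_v$ never saturates. If $(2R_f+1)\sigma\ge c$, then $Q$ never saturates either.
\item[b)] Suppose that $Q$ never saturates, as is the case when $(2R_f+1)\sigma\ge c$. If the attacks satisfy Assumptions \ref{A1} and \ref{A2} with
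\begin{equation}\label{bound}
\frac1T+\frac{\Delta}{\tau_D}<1-\frac{\log_2\gamma_2}{\log_2\gamma_2-\log_2\gamma_1},
\end{equation}
then $y_i(k)-v(k)\to0$ exponentially for every $i$.
\item[c)] For every $r$, with the right-hand side read as $1$ if $\zeta_r=0$,
\[
1-\frac{\log_2\gamma_2}{\log_2\gamma_2-\log_2\gamma_1}<1-\frac{\log_2\gamma_2}{\log_2\gamma_2-\log_2(\zeta_r/2^{R_r})}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Part a) is contained in Propositions \ref{P1} and \ref{P2}. Part c) follows from $\zeta_r/2^{R_r}<\gamma_1<1<\gamma_2$.

For b), put $\nu:=1/T+\Delta/\tau_D$ and let $f_k$ count the blocked steps among $1,\dots,k$. If $j\Delta\in H_q$, then the slot $((j-1)\Delta,j\Delta]$ either contains $h_q$ or is contained in $H_q$. The slots are disjoint and $h_q\ge\Delta$, so
\[
f_k\le n(\Delta,k\Delta)+|\Xi(\Delta,k\Delta)|/\Delta\le\eta+\kappa/\Delta+\nu k .
\]
Therefore
\[
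\theta_k=\theta_0\gamma_1^k(\gamma_2/\gamma_1)^{f_k}\le\theta_0(\gamma_2/\gamma_1)^{\eta+\kappa/\Delta}\bigl(\gamma_1^{1-\nu}\gamma_2^{\nu}\bigr)^k .
\]
Inequality \eqref{bound} says exactly that $\gamma_1^{1-\nu}\gamma_2^\nu<1$. By \eqref{inv}, $\delta(k)$ decays exponentially. So does $z_i(k)-v(k)=U^{-1}E(k)^{-1}(\bar z_i(k)-\bar v(k))$, because $E(k)$ is orthogonal.

By \eqref{u} and Assumption \ref{A3}, the vector $p_i:=x_i-F_iv$ satisfies
\[
p_i(k+1)=(A_i+B_iK_i)p_i(k)+B_i(V_i-K_iF_i)\bigl(z_i(k)-v(k)\bigr).
\]
This is a Schur stable linear system with an exponentially decaying input. Hence $p_i$ decays exponentially, and so does $y_i-v=C_ip_i$.
\end{proof}

\begin{remark}[The quantizer range of \cite{FRZXX}]
Part b) applies to every range that avoids saturation, and this includes the range prescribed in \cite[Proposition~1]{FRZXX}:
\[
(2R_f+1)\sigma\ge M_2\|\bar S_N\|\Bigl(\|Z\|\sqrt{Nn_v}\,\frac{\sigma}{\gamma_1}+\|P\|M_1+\|W\|\sqrt{Nn_v}\,E_v\Bigr).
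\]
Here $Z:=\bar S_N+P$ and $W:=\mathcal D\otimes\bar K$. The constant $M_1$ is any bound on $\|\delta(s)\|/\theta_s$ at successful steps before saturation, $M_2$ is any bound on $\|(\bar S_N/\gamma_2)^m\|$ for $m\ge0$, and $E_v$ is any bound on $\|e_v(k)\|_\infty/\theta_k$. For example, $M_1=b/\gamma_1$ and $M_2=\mu^{n_v-1}$ are admissible.

To check this, suppose that $Q$ has not saturated through step $k\ge0$, and let $s\le k$ be the last successful step. By \eqref{B}, \eqref{Su} and $\mathcal L\one=0$,
\[
\frac{w(k+1)}{\theta_k}=\Bigl(\frac{\bar S_N}{\gamma_2}\Bigr)^{k-s}\,\frac{Ze_z(s)-P\delta(s)+W(\one\otimes e_v(s))}{\theta_s}.
\]
Since $\|e_z(s)\|_\infty\le\sigma\theta_s/\gamma_1$ and $\|\bar S_N\|\ge1$, this vector lies within the prescribed range. So $Q$ does not saturate at step $k+1$ either.
\end{remark}

\begin{remark}
The two effects described in \cite{FRZXX} correspond to the two norms that Lemma \ref{norm} places below $\gamma_1$. The norm of $\tilde SH$ gives the ceiling in c), which no choice of $\bar K$ can raise. The norm of $G$ gives the bottleneck: once $\max_r\zeta_r2^{-R_r}\le\rho(G)$, more bits for the leader no longer enlarge the admissible interval for $\gamma_1$. These statements concern the sufficient condition \eqref{bound}, and we do not claim that this condition is necessary.
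\end{remark}

\section{Examples}

The two examples justify points (a) and (b) of Remark \ref{conv}. They are not used in the proof.

\begin{example}[Assumption \ref{A4} cannot be dropped]\label{ex1}
Take $N=1$, $a_{10}=1$, $U=I$ and
\[
S=\begin{bmatrix}1&0\\0&2\end{bmatrix},\qquad
\bar K=\begin{bmatrix}-1&2\\-2&4\end{bmatrix},\qquad
G=\begin{bmatrix}2&-2\\2&-2\end{bmatrix},
\]
so that $\rho(G)=0$. Let $A_1=K_1=0$, $B_1=C_1=F_1=I$ and $V_1=S$. Then $y_1(k+1)-v(k+1)=S\delta(k)$. Choose $\gamma_1=2^{-8}$, $\gamma_2=4$, $R_1=R_2=10$, $C_{x_0}=1$ and $\theta_0=\gamma_1/\sigma$. Start from $\bar z(0)=0$, $v(0)=(1,0)$ and $\omega(0)=(2,2)$. Block the odd steps by pulses, for which one may take $\eta=1$, $\tau_D=2\Delta$, $\kappa=0$ and $T=10$. Then \eqref{init} and \eqref{gam} hold, and \eqref{bound} reads $0.6<0.8$.

Suppose that $Q$ never saturates. For even $k\ge2$ we have $\|e(k)\|_\infty\le\sigma\theta_{k-1}+\|\omega(k)\|_\infty\le2^{-6}+2^{-7}$. With $\ell:=[\,1\ \ {-1}\,]$, equations \eqref{B} and \eqref{Su} give
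\[
\ell\delta(k+2)=-2\,\ell\delta(k)+[\,3\ \ {-6}\,]\,e(k),\qquad\text{so}\qquad|\ell\delta(k+2)|\ge2|\ell\delta(k)|-\tfrac{27}{128}.
\]
Since $\bar z(2)=0$, we have $\ell\delta(2)=-1$, and $\delta$ is unbounded. Thus, for every $R_f$, either $Q$ saturates or tracking fails.
\end{example}

\begin{example}[The form of the leader's encoder]\label{ex2}
Replace the input of $Q_v$ in \eqref{vhat} by $(\bar Se_v(k-1))\oslash(\bar S\omega(k-1))$, as in the displayed controller of \cite{FRZXX}. Take $\bar S=\tilde S=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$, $R_1=2$, $\omega(0)=(1,1)$, $\bar v(0)=(-0.9,0.6)$, and no attack. At step $1$ the input $(0.15,-0.6)$ is quantized to $(0.25,-0.75)$. This gives $e_v(1)=(0.8,0.15)$ and $\omega(1)=(0.5,0.25)$. At step $2$ the first entry of the input is $0.95/0.75>1$, so $Q_v$ saturates. By Proposition \ref{P2}, this cannot happen with \eqref{vhat}.
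\end{example}

\section{Conclusions and future research}

Under the hypotheses used in \cite{FRZXX}, the tracking theorem of that paper follows from the two inequalities \eqref{inv}. They hold for every pattern of packet losses, and the frequency and duration of the attacks enter only through the decay of the scalar $\theta_k$.

The triangular form of $\bar K$ was used only to construct the norm in Lemma \ref{norm}. It would be useful to know which other gains admit such a norm, and which norm gives the smallest quantizer range. Attacks that block different links at different times are not covered by our argument.

\end{document}
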